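# Sharp Limits for Compressing the Consensus Sequence in Distributed Model Predictive Control of Agents with Heterogeneous Input Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a recent model predictive control (MPC) scheme for optimal consensus, the agents negotiate a consensus sequence of $T+1$ vectors instead of one consensus state. We determine how much performance is lost when fewer vectors are negotiated. Suppose that the agents share their linear dynamics and weights up to scalar factors, and that the state and input constraints are inactive. Then the worst-case cost ratio with $k$ vectors is exactly $((1+Z_k)/(1-Z_k))^2$, where $Z_k$ is a Zolotarev number of the range of effective gains. An explicit algorithm achieves this ratio for all dynamics, stage-dependent weights and horizons, and no continuous encoding has a better worst case. Constraints change the answer. For first-order agents with common weights, workspace and input bound, a single consensus state loses exactly the factor $1+\kappa$ in the worst case, where $\kappa$ is the gain ratio. For first-order agents with arbitrary convex constraints, a linear family of sequences with loss at most $1+\varepsilon$ needs dimension $\Theta(\varepsilon^{-1/2}\log(\sqrt\varepsilon\,T))$ per coordinate, for small $\varepsilon$ and $T\ge36/\sqrt\varepsilon$.

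## I. Introduction

Optimal consensus asks a group of agents to agree while minimizing a performance index, with the agreement value treated as a decision variable. In [2] and in the recent MPC scheme [3], this variable is a single state. Jia, Bai, Shi and Shi [1] instead let it take a different value at every prediction stage, in order to improve the transient. Each broadcast of their alternating direction method of multipliers (ADMM) then carries $T+1$ vectors, where $T$ is the horizon. Their event-triggering rule reduces the number of broadcasts but not their length, and the benefit of the additional vectors is not quantified.

Several existing results suggest that shorter messages could suffice. For identical unconstrained agents, optimal coordination can be implemented with one average [4]. Learned encoders have been used to shorten messages in distributed MPC [5]. Move blocking [6] and exponentially coarsened time grids [7] reduce the number of variables in centralized MPC. To our knowledge, these works do not give the smallest loss achievable by a consensus sequence with a prescribed number of parameters.

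The closest mathematical results come from approximation theory. Solutions of one-parameter linear problems admit exponentially accurate reduced bases [8], and Zolotarev's rational functions provide good parameters for them [9], [10]. Beckermann, Bisch and Luce [11] bound the relative interpolation error of Markov functions by an expression of the form $4Z/(1-Z)^2$, and their nodes are optimal up to a factor of two. Our first proof uses the same type of extremal polynomial. The error here, however, must be compared with the optimal disagreement cost, which vanishes at consensus, and the constant we obtain is exact.

This paper addresses two questions: *how much is lost when the consensus sequence is replaced by $k$ vectors*, and *how the answer changes when constraints are active*. The contributions are as follows.

1. For agents that share dynamics and weights up to scalar factors, with inactive state and input constraints, we find the exact worst-case cost ratio for every $k$. It is achieved by $k$ weighted averages of the current states (Theorem 1). No continuous encoding by fewer than $(k+1)n$ real numbers improves on it, where $n$ is the state dimension (Theorem 2).
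2. For first-order agents with common weights, workspace and input bound, we show that the consensus sequence improves on a single consensus state by a factor of at most $1+\kappa$, and that this factor is sharp (Theorem 3).
3. For the first-order problem of [1], with all its constraints and arbitrary heterogeneity, we give a fixed piecewise affine family with loss at most $1+\varepsilon$. For small $\varepsilon$ and long horizons, its dimension is optimal among linear families up to a constant factor (Theorems 4 and 5).

We count the real numbers that determine the common sequence. We do not count bits or communication rounds.

**Notation:** We write $\|x\|_Q^2=x^{\top}Qx$. For a sequence $x$, let $\Delta x(\ell)=x(\ell+1)-x(\ell)$ and $\Delta^2x(\ell)=x(\ell+1)-2x(\ell)+x(\ell-1)$. A nonnegative matrix is stochastic if its rows sum to one, and doubly stochastic if its columns do as well.

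## II. Preliminaries and Problem Formulation

### A. System Model and Optimal Consensus Problem

Consider $N$ agents with nominal models
$$x_i(\ell+1)=Ax_i(\ell)+\theta_iBv_i(\ell),\qquad x_i(0)=\xi_i\in\mathbb R^n,\tag{1}$$
where $\theta_i>0$ is the identified input gain. Both system classes whose closed loops are analyzed in [1] have this form. For the inputs $V$ and a common consensus sequence $z=(z(0),\dots,z(T))$, define
$$J(V,z)=\sum_{i=1}^N\Big(q_i\sum_{\ell=0}^{T}\|x_i(\ell)-z(\ell)\|_{Q_\ell}^2+r_i\sum_{\ell=0}^{T-1}\|v_i(\ell)\|_{R_\ell}^2\Big),\tag{2}$$
with $q_i,r_i>0$ and $Q_\ell,R_\ell\succ0$.

**Problem 1.** Minimize $J(V,z)$ subject to (1), the reference constraint $z\in\bar{\mathbb Z}$, and the local constraints
$$v_i(\ell)\in\mathbb U_i,\qquad x_i(\ell)\in\mathbb X_i,\qquad x_i(T)\in\mathbb X_{iT}\subseteq\mathbb X_i.\tag{3}$$

All sets are nonempty, closed and convex, and they include any tightening for identification errors. We assume that the problem is feasible and denote its optimal value by $J^\star$. Let $F(z)$ be the optimal value when $z$ is fixed, with $F(z)=\infty$ for $z\notin\bar{\mathbb Z}$. Once $z$ is known, each agent can compute its own input, so $F(z)/J^\star$ is the loss caused by agreeing on $z$.

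**Assumption 1.** The effective gains $s_i=q_i\theta_i^2/r_i$ lie in a known interval $[a^2,b^2]$, where $0<a<b$.

We write $\kappa=b/a$. With common weights, $\kappa$ bounds the ratio of the largest to the smallest input gain.

### B. Zolotarev Numbers

Fix $k\ge1$. Let $\operatorname{dn}$ be the Jacobi elliptic function with modulus $\sqrt{1-\kappa^{-2}}$ and quarter period $\mathsf K$. Set
$$\omega_j=b\operatorname{dn}\Big(\frac{j\mathsf K}{2k}\Big)\quad(0\le j\le2k),\qquad \chi(\omega)=\prod_{j=1}^k(\omega+\omega_{2j-1}),$$
so that $b=\omega_0>\dots>\omega_{2k}=a$.

**Lemma 1** (Zolotarev; see [12] and [10, Sec. 3]). *The maximum $Z_k\in(0,1)$ of $\chi(-\omega)^2/\chi(\omega)^2$ on $[a,b]$ is attained at each of $\omega_0,\omega_2,\dots,\omega_{2k}$. Moreover, $Z_k\le4\exp(-\pi^2k/\ln(4\kappa))$.*

Define
$$\Gamma_k=\Big(\frac{1+Z_k}{1-Z_k}\Big)^2,\qquad \sigma_j=\omega_{2j}^2\quad(0\le j\le k),\qquad \vartheta_j=\omega_{2j-1}^2\quad(1\le j\le k).$$
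In particular, $\Gamma_1=(1+\kappa)^2/(4\kappa)$ is the Kantorovich constant.

Write $\chi(\omega)^2=\mathsf E(\omega^2)+\omega\mathsf M(\omega^2)$. The polynomials $\mathsf E$ and $\mathsf M$ have positive coefficients and degrees $k$ and $k-1$. The argument of $\chi(\mathrm i\sqrt u)^2$ increases strictly from $0$ to $k\pi$ on $u>0$. Hence $\mathsf E$ has $k$ simple negative zeros $-u_1,\dots,-u_k$, and the zeros of $\mathsf M$ interlace them strictly.

## III. Optimal Compression with Inactive Local Constraints

### A. Algorithm Design

For $s\ge0$, let $X_s\xi$ be the state sequence of $x(\ell+1)=Ax(\ell)+Bv(\ell)$, $x(0)=\xi$, that minimizes
$$s\sum_\ell\|x(\ell)\|_{Q_\ell}^2+\sum_\ell\|v(\ell)\|_{R_\ell}^2.$$
Thus $X_0\xi$ is the free response. Let $F_0(z)$ be the minimum of $J(\cdot,z)$ subject only to (1). It is a strictly convex quadratic function of $z$. Its Hessian does not depend on the initial states and can be assembled offline. Let $\mathcal P$ be the projection onto $\bar{\mathbb Z}$ in the norm of this Hessian.

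**Algorithm 1.** Consensus sequence from $k$ averages.

1. Compute over the network
$$y_j=\Big(\sum_i\frac{q_i}{u_j+s_i}\Big)^{-1}\sum_i\frac{q_i\xi_i}{u_j+s_i},\qquad j=1,\dots,k.$$
2. Locally find $c_0,\dots,c_{k-1}\in\mathbb R^n$ such that
$$\hat\mu(u)=c_0+\sum_{j=1}^{k-1}\frac{u}{u+\sigma_j}\,c_j$$
satisfies $\hat\mu(u_j)=y_j$ for $j=1,\dots,k$.
3. Set $\tilde z=X_0c_0+\sum_{j=1}^{k-1}X_{\sigma_j}c_j$ and $\hat z=\mathcal P\tilde z$.
4. Each agent minimizes its own cost for the reference $\hat z$, subject only to (1). Denote the inputs by $\hat V$.

Step 2 has a unique solution, since clearing denominators turns it into polynomial interpolation. Only Step 1 needs online communication. It is a static consensus problem in $\mathbb R^{kn}$ whose weights do not involve $A$, $B$ or $T$.

### B. Performance Analysis

**Theorem 1.** *Under Assumption 1, for all $N$, $T$, $A$, $B$, $Q_\ell$, $R_\ell$, $\bar{\mathbb Z}$ and all initial states, Algorithm 1 satisfies*
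$$J(\hat V,\hat z)\le\Gamma_kJ^\star.$$
*Consequently, $F(\hat z)\le\Gamma_kJ^\star$ whenever $\hat V$ and its state trajectories satisfy (3).*

*Proof:* See Appendix A.

**Remark 1.** For second-order agents, [1] requires the velocity component of the reference to vanish. This is a reference constraint and is covered by $\bar{\mathbb Z}$. For $k=1$, $A=I_n$ and no reference constraint, Algorithm 1 returns a single consensus state.

An *encoding of length $d$* consists of a continuous map $\mathcal C:\mathbb R^{Nn}\to\mathbb R^d$ and an arbitrary map $\mathcal D$ from $\mathbb R^d$ to consensus sequences. It produces $z=\mathcal D(\mathcal C(\xi))$ from $\xi=(\xi_1,\dots,\xi_N)$. Both maps may depend on all models and weights. Algorithm 1 is an encoding of length $kn$.

**Theorem 2.** *Let $A=B=I_n$ and $N=k+1$, and let Problem 1 have no local or reference constraints.*

*(a) For every $\gamma<\Gamma_k$ and $T\ge k$, there are agents satisfying Assumption 1 and weights $Q_\ell=\alpha_\ell I_n$, $R_\ell=\beta_\ell I_n$ with the following property. Every encoding of length $d<(k+1)n$ gives $F(z)>\gamma J^\star$ at some initial state, which can be taken arbitrarily close to the origin.*

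*(b) For every $\gamma<\sqrt{\Gamma_k}$, the same holds with weights independent of $\ell$ and a sufficiently long horizon.*

*Proof:* See Appendix B.

Thus, over the class (1)–(2) with Assumption 1 and without constraints, the best worst-case ratio is exactly $\Gamma_k$ whenever $kn\le d<(k+1)n$. Neither nonlinear encoding nor knowledge of every agent's model lowers it.

## IV. Compression with Active Constraints

In this section the agents are first order, and we use the first-order cost of [1], which allows individual terminal weights.

**Assumption 2.** We have $A=B=I_n$. The reference constraint is $z(\ell)\in\mathbb Z$ for $\ell<T$ and $z(T)\in\mathbb Z_T\subseteq\mathbb Z$. The cost (2) is replaced by
$$J=\sum_i\Big(\sum_{\ell<T}\big(q_i\|x_i(\ell)-z(\ell)\|^2+r_i\|v_i(\ell)\|^2\big)+p_i\|x_i(T)-z(T)\|^2\Big),$$
with $p_i\ge q_i$.

The terminal weight condition of [1, Theorem 3] implies $p_i\ge q_i$.

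### A. A Single Consensus State

**Theorem 3.** *Under Assumption 2, let $\theta_i\in[a,b]$, $q_i=p_i=q$, $r_i=r$ and $\mathbb U_i=\{v:\|v\|\le\eta\}$. Let all state, terminal and reference sets equal one compact convex set $\mathbb X$. Then the constant sequence $z\equiv N^{-1}\sum_i\xi_i$ satisfies*
$$F(z)\le(1+\kappa)J^\star,\qquad\kappa=b/a.$$
*For every $q,r,\eta>0$, no smaller factor is valid for all such instances, even if the best constant sequence is used.*

*Proof:* See Appendix C.

As $\kappa\to1$, the unconstrained factor $\Gamma_1$ tends to one, whereas this factor tends to two. Under saturation, the consensus sequence is therefore useful even for nearly identical agents.

### B. Piecewise Affine Consensus Sequences

Let $0<\varepsilon\le1$. Set $t_0=0$ and $t_{j+1}=t_j+\max\{1,\lfloor\sqrt\varepsilon\,t_j\rfloor\}$. Take as knots the $t_j$ below $\lfloor T/2\rfloor$, the point $\lfloor T/2\rfloor$, and their images under $t\mapsto T-t$. Let $\mathcal S_\varepsilon$ be the space of sequences that are affine between consecutive knots.

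**Theorem 4.** *There are at most $4+8\varepsilon^{-1/2}\ln(1+\sqrt\varepsilon\,T)$ knots. Under Assumption 2, every feasible instance of Problem 1 satisfies*
$$\min_{z\in\mathcal S_\varepsilon}F(z)\le(1+\varepsilon)J^\star.$$

*Proof:* See Appendix D.

No bound on the gains, weights or sets is needed. The agents negotiate only the values at the knots, and by convexity the reference constraint needs to be imposed only there.

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $T\ge36/\sqrt\varepsilon$. Consider the feasible instances of Assumption 2 with $n=1$, $\theta_i=q_i=r_i=1$, $p_i=2$, $\mathbb U_i=[-1,1]$, and compact intervals as the remaining sets. If a linear subspace $\mathcal S\subseteq\mathbb R^{T+1}$ satisfies $\min_{z\in\mathcal S}F(z)\le(1+\varepsilon)J^\star$ on all these instances, then*
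$$\dim\mathcal S\ge c\,\varepsilon^{-1/2}\ln(\sqrt\varepsilon\,T).$$

*Proof:* See Appendix E.

The agents in Theorem 5 have identical dynamics and weights, so without constraints one consensus state would be exactly optimal. The whole lower bound is due to the constraints.

### C. Closed-Loop Analysis

Suppose that every feasible pair $(V,z)$ can be shifted to a feasible pair at the next update, with the reference padded by $z(T)$, so that the cost drops by at least the executed stage costs. Appendices D and E of [1] construct such pairs under the terminal conditions of that paper.

**Corollary 1.** *Under this shift property, accept at the first update a feasible pair of cost at most $\gamma J^\star$. At each later update, accept a newly computed pair if it is feasible and no more costly than the shifted pair, and use the shifted pair otherwise. Then the nominal constraints hold at all times, the nominal agents reach asymptotic consensus, and the executed stage costs sum to at most $\gamma J^\star$.*

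*Proof:* This is the argument of [13]. Feasibility follows by induction, and the cost decreases telescope. Summability of the stage costs gives $x_i-z\to0$ for every $i$. ∎

The shifted reference is already known to all agents. The comparison therefore needs only a scalar sum and a feasibility flag.

## V. Numerical Examples

The values below come from closed formulas. The Gauss transformation [10, (3.4)–(3.5)] gives $\Gamma_{2k}=(1+\sqrt{\Gamma_k})^2/(4\sqrt{\Gamma_k})$, and hence the following worst-case relative losses $\Gamma_k-1$.

| $\kappa$ | $k=1$ | $k=2$ | $k=4$ |
|---|---|---|---|
| 1.5 | $0.042$ | $1.0\times10^{-4}$ | $6.8\times10^{-10}$ |
| 10 | $2.0$ | $0.079$ | $3.6\times10^{-4}$ |
| 100 | $24.5$ | $0.81$ | $0.022$ |

The second-order example in [1] has common weights, masses in $[0.8,1.2]$, and a consensus sequence of 18 real numbers. If the identified gains have ratio at most $1.5$ and the local constraints are inactive, four numbers lose at most $4.2\%$ and eight numbers lose at most $0.011\%$, for any horizon.

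For constrained first-order agents with $T=1000$, Theorem 4 with $\varepsilon=0.04$ uses 67 of the 1001 stages.

## VI. Conclusion

We have quantified the value of the consensus sequence introduced in [1]. For agents that differ by scalar factors and have inactive local constraints, $k$ vectors lose exactly the factor $\Gamma_k$ in the worst case, and the guarantee does not depend on the horizon. For constrained first-order agents, the dimension needed by a linear family grows as $\varepsilon^{-1/2}\log(\sqrt\varepsilon\,T)$. We have not determined the exact constant for stage-independent weights, which lies between $\sqrt{\Gamma_k}$ and $\Gamma_k$. We also leave open whether nonlinear encodings can beat Theorem 5.

## Appendix A – Proof of Theorem 1

Scaling all $q_i$ and $r_i$ by a common factor, we may assume $\sum_iq_i=1$. We first prove two lemmas for scalar data $\xi_i$. For $u>0$, let $\mu(u)$ be the mean of the $\xi_i$ with weights $q_i/(u+s_i)$.

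Complete the unit vector $(\sqrt{q_i})_i$ to an orthonormal basis in which
$$S=\operatorname{diag}(s_i)=\begin{pmatrix}\nu_0&\nu^{\top}\\ \nu&\operatorname{diag}(\lambda_1,\dots,\lambda_{N-1})\end{pmatrix}.$$
Let $(\zeta_0,\dots,\zeta_{N-1})$ be the coordinates of $(\sqrt{q_i}\,\xi_i)_i$ in this basis. Sums over $l$ below run from $1$ to $N-1$.

**Lemma 2.** *Let $h(u)=u+\nu_0-\sum_l\nu_l^2/(u+\lambda_l)$. For $u>0$ and $c\in\mathbb R$,*
$$\sum_i\frac{q_i(\xi_i-c)^2}{u+s_i}=\sum_l\frac{\zeta_l^2}{u+\lambda_l}+\frac{(\mu(u)-c)^2}{h(u)}.\tag{4}$$
*Moreover,*
$$\mu(u)=\zeta_0-\sum_l\frac{\nu_l\zeta_l}{u+\lambda_l},\qquad \frac1{h(u)}=\sum_i\frac{q_i}{u+s_i}=\frac{\prod_l(u+\lambda_l)}{\prod_i(u+s_i)}.\tag{5}$$

*Proof:* The left side of (4) is the quadratic form of $(uI+S)^{-1}$ at $(\zeta_0-c,\zeta_1,\dots,\zeta_{N-1})$. The Schur complement of the diagonal block in $uI+S$ is $h(u)$. Block inversion gives (4) with the expression for $\mu$ in (5). This expression minimizes (4) over $c$, so it is the weighted mean. The coefficient of $c^2$ and the Schur determinant formula give the two formulas for $1/h$. ∎

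**Lemma 3.** *Let $\hat\mu$ be the interpolant of $\mu$ in Step 2 of Algorithm 1. For every $u>0$,*
$$\sum_i\frac{q_i(\xi_i-\hat\mu(u))^2}{u+s_i}\le\Gamma_k\min_c\sum_i\frac{q_i(\xi_i-c)^2}{u+s_i}.\tag{6}$$

*Proof:* By continuity, assume that all $s_i$, and hence all $\lambda_l$, lie in $(a^2,b^2)$.

*A polynomial identity.* With $s=\omega^2$ and $\varrho=\chi(-\omega)^2/\chi(\omega)^2$, we have $s\mathsf M^2/\mathsf E^2=((1-\varrho)/(1+\varrho))^2$. Lemma 1 gives
$$\frac1{\Gamma_k}\le\frac{s\mathsf M(s)^2}{\mathsf E(s)^2}\le1\qquad\text{on }[a^2,b^2],\tag{7}$$
with equality on the left at every $\sigma_j$ and on the right at every $\vartheta_j$.

The polynomial $\Gamma_ks\mathsf M^2-\mathsf E^2$ has degree $2k$ and leading coefficient $-1$. By (7), it vanishes at $a^2$ and $b^2$ and has double zeros at $\sigma_1,\dots,\sigma_{k-1}$. With $\mathsf C(s)=\prod_{j=1}^{k-1}(\sigma_j-s)$, it follows that
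$$\Gamma_ks\mathsf M(s)^2-\mathsf E(s)^2=(s-a^2)(b^2-s)\mathsf C(s)^2.$$
Evaluating at $s=-u$, and at $s=\lambda_l$ using (7), yields
$$\frac{\mathsf E(-u)^2}{\mathsf C(-u)^2}\le(u+a^2)(u+b^2),\qquad \frac{\mathsf C(\lambda_l)^2}{\mathsf E(\lambda_l)^2}\le\frac{\Gamma_k-1}{(\lambda_l-a^2)(b^2-\lambda_l)}.\tag{8}$$

*The interpolation error.* Step 2 interpolates at the zeros of $\mathsf E(-u)$ by functions $p(u)/\mathsf C(-u)$ with $\deg p<k$. It reproduces constants. Its error on $1/(u+\lambda)$ is given by the standard formula (cf. [9])
$$\frac1{u+\lambda}\cdot\frac{\mathsf E(-u)\,\mathsf C(\lambda)}{\mathsf C(-u)\,\mathsf E(\lambda)}.$$
Indeed, this function vanishes at the nodes, and subtracting it from $1/(u+\lambda)$ removes the pole at $-\lambda$ and leaves a function of the required form. By (5), (8) and the Cauchy–Schwarz inequality,
$$(\mu(u)-\hat\mu(u))^2\le(\Gamma_k-1)\,\Psi(u)\sum_l\frac{\zeta_l^2}{u+\lambda_l},\tag{9}$$
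where
$$\Psi(u)=\sum_l\frac{\nu_l^2\,(u+a^2)(u+b^2)}{(u+\lambda_l)(\lambda_l-a^2)(b^2-\lambda_l)}.$$

*Comparison with $h$.* The rational functions $h$ and $\Psi$ have the same poles and residues and grow at most linearly. Hence $h-\Psi$ is affine. At $u=-a^2$ it equals $h(-a^2)$, which is positive as a Schur complement of $S-a^2I\succ0$. At $u=-b^2$ it is negative, since $S-b^2I\prec0$. Therefore $\Psi(u)\le h(u)$ for $u>0$. Substituting (9) into (4) proves (6). ∎

*Proof of Theorem 1:* Give state and input sequences the inner products defined by $(Q_\ell)$ and $(R_\ell)$. Let $G$ map inputs to states for the pair $(A,B)$ with zero initial state, and let $\mathcal G=GG^*\succeq0$. Regularized least squares gives $X_s=(I+s\mathcal G)^{-1}X_0$ and
$$F_0(z)=\sum_iq_i\big\langle X_0\xi_i-z,\ (I+s_i\mathcal G)^{-1}(X_0\xi_i-z)\big\rangle.$$
In an orthonormal eigenbasis $(\phi_p)$ of $\mathcal G$, with eigenvalues $g_p$, this reads
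$$F_0(z)=\sum_p\sum_i\frac{q_i\big(\langle\phi_p,X_0\xi_i\rangle-\langle\phi_p,z\rangle\big)^2}{1+s_ig_p}.\tag{10}$$

Step 3 gives $\langle\phi_p,\tilde z\rangle=\langle\phi_p,X_0\hat\mu(1/g_p)\rangle$. Steps 1 and 2 are linear with scalar coefficients, so they commute with the functional $\langle\phi_p,X_0\,\cdot\,\rangle$. Apply (6), multiplied by $u$, to the data $\langle\phi_p,X_0\xi_i\rangle$ at $u=1/g_p$, letting $u\to\infty$ if $g_p=0$. Summing over $p$ gives $F_0(\tilde z)\le\Gamma_kF_0(z^\circ)$, where $z^\circ$ is the unconstrained minimizer of $F_0$.

Now use the norm for which $F_0(z)=F_0(z^\circ)+\|z-z^\circ\|^2$. We have shown that $\|\tilde z-z^\circ\|^2\le(\Gamma_k-1)F_0(z^\circ)$. Put $w=\hat z-\mathcal Pz^\circ$. The projection inequality gives $\langle w,\hat z-\tilde z\rangle\le0$, and so
$$F_0(\hat z)-F_0(\mathcal Pz^\circ)=2\langle w,\hat z-z^\circ\rangle-\|w\|^2\le2\langle w,\tilde z-z^\circ\rangle-\|w\|^2\le\|\tilde z-z^\circ\|^2.$$
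The point $\mathcal Pz^\circ$ minimizes $F_0$ over $\bar{\mathbb Z}$, so $F_0(z^\circ)\le F_0(\mathcal Pz^\circ)\le J^\star$. Hence $J(\hat V,\hat z)=F_0(\hat z)\le\Gamma_kJ^\star$. ∎

## Appendix B – Proof of Theorem 2

We construct instances in which $F(0)\ge\gamma'J^\star$ for *every* initial state, with $\gamma'>\gamma$. The coordinates decouple, so it suffices to do this for $n=1$.

*The agents.* Index the agents by $i=0,\dots,k$, and define $q_i$ by
$$\sum_{i=0}^k\frac{q_i}{u+\sigma_i}=\frac{\prod_{l=1}^k(u+\vartheta_l)}{\prod_{i=0}^k(u+\sigma_i)}.$$
Since the $\vartheta_l$ interlace the $\sigma_i$, the $q_i$ are positive, and they sum to one. Take $\theta_i=1$ and $r_i=q_i/\sigma_i$. Then $s_i=\sigma_i$, and (5) shows that $\lambda_l=\vartheta_l$ after reordering.

Let $\mathsf p(s)=\sum_p\langle\phi_p,X_01\rangle^2/(1+sg_p)$. Equations (10) and (4) give
$$F(0)=\sum_iq_i\mathsf p(\sigma_i)\xi_i^2,\qquad J^\star=\sum_l\mathsf p(\vartheta_l)\zeta_l^2.$$
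By interlacing, $\mathsf r=\mathsf M/\mathsf E$ is a positive combination of the functions $1/(s+u_j)$. Using (4) with $c=0$ at each $u_j$, we obtain
$$\sum_iq_i\mathsf r(\sigma_i)\xi_i^2\ge\sum_l\mathsf r(\vartheta_l)\zeta_l^2.$$
Consequently,
$$F(0)\ge\gamma(\mathsf p)J^\star,\qquad \gamma(\mathsf p)=\frac{\min_i(\mathsf p/\mathsf r)(\sigma_i)}{\max_l(\mathsf p/\mathsf r)(\vartheta_l)}.$$
The equality cases of (7) give $\gamma(\mathsf p)=\Gamma_k$ when $s\mathsf p(s)=\mathsf E(s)/\mathsf M(s)$. They give $\gamma(\mathsf p)=\sqrt{\Gamma_k}$ when $s\mathsf p(s)$ is proportional to $\sqrt s$. It remains to approach these two functions pointwise.

*The weights.* Dynamic programming gives $s\mathsf p(s)=P_0$, where
$$P_T=\alpha_Ts,\qquad P_\ell=\alpha_\ell s+\frac1{1/\beta_\ell+1/P_{\ell+1}}.$$
For (a), we read the weights from a continued fraction, as is done for optimal finite-difference grids in [14]. All $2k$ zeros of $\chi^2$ are negative. By the Routh–Wall criterion [15], the ratio of its even and odd parts is $\tau_1\omega+1/(\tau_2\omega+\dots+1/(\tau_{2k}\omega))$ with all $\tau_j>0$. Thus
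$$\frac{\mathsf E(s)}{\mathsf M(s)}=\tau_1s+\cfrac1{\tau_2+\cfrac1{\tau_3s+\dots+\cfrac1{\tau_{2k}}}}.$$
Take $\alpha_\ell=\tau_{2\ell+1}$ and $\beta_\ell=1/\tau_{2\ell+2}$ for $\ell<k$. Let $\alpha_k\to\infty$, with any remaining weights equal to one. Then $P_k\to\infty$ and $P_0\to\mathsf E/\mathsf M$.

For (b), take $\alpha_\ell=1$ and $\beta_\ell=\beta$. As $T\to\infty$, $P_0$ increases to $s/2+\sqrt{s^2/4+\beta s}$. After division by $\sqrt\beta$, this tends to $\sqrt s$ as $\beta\to\infty$.

*The encoding.* We finish with the antipodal argument used for nonlinear widths [16]. By the Borsuk–Ulam theorem, every sphere centered at the origin of $\mathbb R^{(k+1)n}$ contains a point $\xi$ with $\mathcal C(\xi)=\mathcal C(-\xi)$. The initial states $\pm\xi$ therefore produce the same $z$. Indicating the initial state by a subscript, (10) and the parallelogram law give
$$F_\xi(z)+F_{-\xi}(z)\ge2F_\xi(0)>0.$$
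Both initial states have the same $J^\star$, and $F_\xi(0)\ge\gamma'J^\star$. Hence one of them satisfies $F(z)>\gamma J^\star$. ∎

## Appendix C – Proof of Theorem 3

*Upper bound.* We subtract the motion of the mean from an optimal plan and slow the result down by the factor $L=1+\kappa\ge2$.

Let $(x_i,v_i)$ be optimal, let $\bar x=N^{-1}\sum_ix_i$, and let $d_i=x_i-\bar x$. The mean minimizes the sum of squared distances, so
$$q\sum_{i,\ell}\|d_i(\ell)\|^2+r\sum_{i,\ell}\|v_i(\ell)\|^2\le J^\star.$$
Since $\Delta d_i/\theta_i=v_i-(N\theta_i)^{-1}\sum_j\theta_jv_j$, the triangle inequality gives, at every stage,
$$\|\Delta d_i\|\le L\theta_i\eta,\qquad \sum_i\|\Delta d_i\|^2/\theta_i^2\le L^2\sum_i\|v_i\|^2.\tag{11}$$

Extend $d_i$ to the real line, affinely between integers and constantly outside $[0,T]$. Define
$$e_i(\ell)=L\int_{(\ell-1)/L}^{\ell/L}d_i(t)\,dt,\qquad 0\le\ell\le T.$$
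Then $e_i(0)=d_i(0)$. Jensen's inequality, the trapezoid bound for convex functions, and $1+L/2\le L$ give
$$\sum_\ell\|e_i(\ell)\|^2\le\|d_i(0)\|^2+L\int_0^T\|d_i(t)\|^2dt\le L\sum_\ell\|d_i(\ell)\|^2.$$
Moreover,
$$\Delta e_i(\ell)=L\int_{(\ell-1)/L}^{\ell/L}\int_t^{t+1/L}\dot d_i(t')\,dt'\,dt$$
is $1/L$ times an average of $\dot d_i$. Hence $\|\Delta e_i(\ell)\|\le\theta_i\eta$, and Jensen's inequality gives $\sum_\ell\|\Delta e_i\|^2\le L^{-1}\sum_\ell\|\Delta d_i\|^2$.

Let $x_i'(\ell)$ be the Euclidean projection of $\bar x(0)+e_i(\ell)$ onto $\mathbb X$. Projection fixes $\xi_i$, and it increases neither the increments nor the distance to $\bar x(0)\in\mathbb X$. Thus $x_i'$ is feasible. By (11), the total cost for $z\equiv\bar x(0)$ is at most $LJ^\star$.

*Sharpness.* Take $n=1$, $\mathbb X=[0,D]$ and $T\ge D/(a\eta)$, and let $D\to\infty$. Place $\lceil D\rceil$ agents of gain $b$ at $0$, and one agent of gain $a$ at $D$. Let the two sides move toward each other with constant inputs of equal magnitude and meet after $\lceil D/((a+b)\eta)\rceil$ steps, with $z$ following the group. The input cost is $O(D^2)$, so
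$$J^\star\le(1+o(1))\frac{qD^3}{3(a+b)\eta}.$$
For a constant reference $c\in[0,D]$, the speed limits imply
$$F\ge\frac{qDc^3}{3b\eta}+\frac{q(D-c)^3}{3a\eta}.$$
Use the first term if $c\ge D^{3/4}$ and the second otherwise. In both cases $F\ge(1-o(1))qD^3/(3a\eta)$. The ratio therefore approaches $(a+b)/a=1+\kappa$. ∎

## Appendix D – Proof of Theorem 4

*Number of knots.* Since $\max\{1,\lfloor y\rfloor\}\ge(1+y)/3$ for $y\ge0$, the quantity $1+\sqrt\varepsilon\,t_j$ grows at each step by a factor of at least $1+\sqrt\varepsilon/3\ge e^{\sqrt\varepsilon/4}$. At most $1+4\varepsilon^{-1/2}\ln(1+\sqrt\varepsilon\,T)$ of the $t_j$ thus lie below $T/2$. Adding the middle knot and reflecting gives the bound.

Interpolating an optimal plan directly would concentrate weight on the knots. We therefore smooth it first, so that every stage keeps almost its original weight.

*Construction.* Let $\mathcal I$ be piecewise affine interpolation at the knots. For $j$ between consecutive knots $t,t'$, put $\Phi_0(j)=(j-t)(t'-j)/2$. Summation by parts on each knot interval gives
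$$\sum_{j=0}^T(\mathcal Iy)(j)=\sum_{j=0}^Ty(j)+\sum_{j=1}^{T-1}\Phi_0(j)\Delta^2y(j).\tag{12}$$

Let $\Phi(j)=\varepsilon j^2(T-j)^2/(2T^2)$ on $[0,T]$, and let $\Phi=0$ elsewhere. Then $\Phi(j)\ge\varepsilon\min\{j,T-j\}^2/8$ on $[0,T]$. Each knot interval has length one or length at most $\sqrt\varepsilon\min\{t,T-t'\}$. Hence $\Phi\ge\Phi_0$ at the integers of $[0,T]$.

Set $o=1+\Delta^2\Phi$ on $\{0,\dots,T\}$. We have $-\varepsilon/2\le\Phi''\le\varepsilon$ on $(0,T)$ and $\Phi(1)=\Phi(T-1)\le\varepsilon/2$. Therefore $1/2\le o\le1+\varepsilon$. Put $d=(\Phi-\Phi_0)/o\ge0$, so that $d(0)=d(T)=0$. Define $y=\mathcal Rx$ by
$$y(0)=x(0),\qquad y(T)=x(T),\qquad y(j)-d(j)\Delta^2y(j)=x(j)\quad(0<j<T),\tag{13}$$
and let $\mathcal K=\mathcal I\mathcal R$. This matrix has three properties.

(i) *It is stochastic and preserves the entries at $0$ and $T$.* The matrix of (13) has nonpositive off-diagonal entries and unit row sums. It is thus strictly diagonally dominant, and its inverse is stochastic. The matrix $\mathcal I$ is also stochastic, and both preserve the end entries.

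(ii) *We have $\Delta\mathcal Kx=\mathcal K'\Delta x$ with $\mathcal K'$ doubly stochastic.* For $w=\Delta y$, differencing (13) gives
$$\Delta x(j)=\big(1+d(j)+d(j+1)\big)w(j)-d(j)w(j-1)-d(j+1)w(j+1).$$
This system is symmetric, with nonpositive off-diagonal entries and unit row sums, so its inverse is doubly stochastic. Interpolation then averages $w$ over each knot interval, which is also a doubly stochastic operation.

(iii) *Its $j$th column sum is $o(j)$.* Substitute $\Phi_0=\Phi-od$ into (12), sum by parts, and use (13):
$$\sum_j(\mathcal Kx)(j)=\sum_jo(j)y(j)-\sum_jo(j)\big(y(j)-x(j)\big)=\sum_jo(j)x(j).$$

*Feasibility and cost.* Replace an optimal plan $(x_i,v_i,z)$ by $(\mathcal Kx_i,\mathcal K'v_i,\mathcal Kz)$. By (i) and (ii), the new plan obeys the dynamics and has the same initial and terminal values. Its other values are convex combinations of admissible ones, so it is feasible. Also $\mathcal Kz\in\mathcal S_\varepsilon$.

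With $e_i=x_i-z$, the cost of agent $i$ is
$$q_i\sum_{\ell=0}^T\|e_i(\ell)\|^2+(p_i-q_i)\|e_i(T)\|^2+r_i\sum_{\ell<T}\|v_i(\ell)\|^2.$$
By Jensen's inequality and (iii), the first term grows by a factor of at most $1+\varepsilon$. The second is unchanged by (i), and the third does not increase by (ii). ∎

## Appendix E – Proof of Theorem 5

Let $\delta=\sqrt\varepsilon$, $C=16001$ and $\varepsilon_0=(2C)^{-2}$. Norms of sequences are Euclidean.

*Step 1: $\Delta\mathcal S$ approximates step functions.* Fix an integer $t\in[1/\delta,T/3]$. Set $h=\lceil\delta t\rceil$, $m=ht$ and $\varsigma=m/(m+1)\ge1/2$, and note that $h\le\min\{t,2\delta t\}$.

Place $m$ agents at $0$ with state set $[-t,t]$. Place one agent at $4t$ with state set $[-4t,4t]$, which is also the reference set. Let the terminal sets equal the stage sets. The trajectories
$$x^\circ(\ell)=\min\{\ell,t\},\qquad y^\circ(\ell)=\max\{4t-\ell,t\}$$
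are feasible for the group and for the single agent, respectively. The gap $g=y^\circ-x^\circ$ is at least $2t$ on $[0,t]$ and vanishes from $3t$ onward. With the mean position as reference, the cost is
$$J^\circ=\varsigma\|g\|^2+mt+3t\le24t^3+t^3+3t^3=28t^3.$$

Take $z\in\mathcal S$ with $F(z)\le(1+\varepsilon)J^\circ$. By strict convexity, the $m$ agents have a common optimal response $x$. Let $y$ be the response of the single agent, and put $w=z-(mx+y)/(m+1)$ and $e=x^\circ-x$. Then
$$F(z)\ge\varsigma\|y-x\|^2+m\|w\|^2+m\|\Delta x\|^2+\|\Delta y\|^2.$$
The constraints force $e\ge0$, and $y\ge y^\circ$ on $[0,3t]$. Consequently,
$$\varsigma\|y-x\|^2\ge\varsigma\|g\|^2+2t\sum_{\ell\le t}e(\ell),\qquad \|\Delta x\|^2=t-2e(t)+\|\Delta e\|^2.$$
Summing $e(t)\le e(\ell)+\sqrt h\,\|\Delta e\|$ over $t-h<\ell\le t$ gives
$$me(t)\le t\sum_{\ell\le t}e(\ell)+m\sqrt h\,\|\Delta e\|.$$
Combining these estimates, we obtain
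$$F(z)-J^\circ\ge m\big(\|\Delta e\|^2-2\sqrt h\,\|\Delta e\|+\|w\|^2\big)+\|\Delta y\|^2-3t.$$
The left side is at most $28\varepsilon t^3\le28mh$, and $3t\le3mh$. Hence
$$\big(\|\Delta e\|-\sqrt h\big)^2+\|w\|^2+\|\Delta y\|^2/m\le32h.$$

It follows that $\|\Delta e\|\le7\sqrt h$, $\|\Delta y\|/(m+1)\le3\sqrt h$ and $\|\Delta w\|\le12\sqrt h$. Since
$$\Delta z=\varsigma\Delta x^\circ-\varsigma\Delta e+\Delta y/(m+1)+\Delta w,$$
we get $\|\Delta z/\varsigma-\Delta x^\circ\|\le44\sqrt h$. The sequence $\Delta x^\circ$ is the indicator $\mathbf 1_{[0,t)}$, so
$$\operatorname{dist}\big(\mathbf 1_{[0,t)},\Delta\mathcal S\big)^2\le4000\,\delta t.\tag{14}$$

*Step 2: counting dimensions.* Let $\ell_1=\lceil1/\delta\rceil$ and $\ell_{j+1}=\lceil(1+4C\delta)\ell_j\rceil$, and let $P$ be the number of $\ell_j\le T/3$. Since $\ell_1\le2/\delta$, $\ell_{j+1}\le(1+5C\delta)\ell_j$ and $\delta T\ge36$,
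$$P\ge\frac{\ln(\delta T/6)}{5C\delta}\ge\frac{\ln(\delta T)}{10C\delta}.$$
For $j\le P$, put $H_j=\lceil16000\,\delta\ell_j\rceil\le C\delta\ell_j$ and
$$\psi_j=\frac{\mathbf 1_{[\ell_j-H_j,\ell_j)}-\mathbf 1_{[\ell_j,\ell_j+H_j)}}{\sqrt{2H_j}}.$$
Because $C\delta\le1/2$, we have $(1+4C\delta)(1-C\delta)\ge1+C\delta$. The supports are therefore disjoint subsets of $[0,T)$, and the $\psi_j$ are orthonormal.

Let $\Pi$ be the orthogonal projection onto their span. The sequence $\mathbf 1_{[0,\ell_j)}$ is constant on every support except the $j$th, so $\Pi\mathbf 1_{[0,\ell_j)}=\sqrt{H_j/2}\,\psi_j$. By (14), each $\psi_j$ has squared distance at most $1/2$ from the subspace $\Pi\Delta\mathcal S$. If $\Pi'$ is the orthogonal projection onto that subspace, then
$$\dim\mathcal S\ge\operatorname{tr}\Pi'\ge\sum_{j=1}^P\|\Pi'\psi_j\|^2\ge P/2.$$
The theorem follows with $c=1/(20C)$. ∎

## References

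[1] S. Jia, N. Bai, D. Shi, and L. Shi, "Distributed robust model predictive control for optimal consensus of unknown multiagent systems with event-triggered communication," arXiv:2611.07383, 2026.

[2] B. Johansson, A. Speranzon, M. Johansson, and K. H. Johansson, "On decentralized negotiation of optimal consensus," *Automatica*, vol. 44, 2008.

[3] N. Bai, T. Liu, Q. Wang, and Z. Duan, "Distributed model predictive control for optimal consensus of constrained heterogeneous multi-agent systems," arXiv:2608.28180, 2026.

[4] D. Madjidian and L. Mirkin, "Distributed control with low-rank coordination," arXiv:1310.1025, 2013.

[5] T. Schiz, P. H. J. Nardelli, and H. Ebel, "Communication reduction via semantic-based encoding in DMPC using LSTMs," arXiv:2608.17592, 2026.

[6] R. Cagienard, P. Grieder, E. C. Kerrigan, and M. Morari, "Move blocking strategies in receding horizon control," *J. Process Control*, vol. 17, 2007.

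[7] S. Shin and V. M. Zavala, "Diffusing-horizon model predictive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] Y. Maday, A. T. Patera, and G. Turinici, "A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations," *J. Sci. Comput.*, vol. 17, 2002.

[9] V. Druskin, L. Knizhnerman, and M. Zaslavsky, "Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts," *SIAM J. Sci. Comput.*, vol. 31, 2009.

[10] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," arXiv:1609.09494, 2016.

[11] B. Beckermann, J. Bisch, and R. Luce, "On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices," arXiv:2106.05098, 2021.

[12] E. Wachspress, *The ADI Model Problem*. Springer, 2013.

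[13] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[14] D. Ingerman, V. Druskin, and L. Knizhnerman, "Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems," *Commun. Pure Appl. Math.*, vol. 53, 2000.

[15] H. S. Wall, "Polynomials whose zeros have negative real parts," *Amer. Math. Monthly*, vol. 52, 1945.

[16] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.
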